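# Verification of Bounded Data-Centric Dynamic Systems under First-Order Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-centric dynamic system (DCDS) evolves a relational database through actions that import values from external services. First-order μ-calculus verification is known to be decidable for state-bounded DCDSs with nondeterministic services and for run-bounded DCDSs with deterministic ones. For the same systems we prove decidability for a strictly more expressive logic, whose path quantifiers carry *first-order fairness conditions*. Such a condition is a first-order formula over atoms "φ holds infinitely often". Quantifiers inside φ follow a value along the path only while it stays in the database. The outer quantifiers also follow values that leave and return infinitely many times.

Verification is decidable for the outer prefix ∃\*∀ when φ is temporal, for ∃\*∀\* when φ is a state property, and also for ∃\*∀∃\* when that state property requires its arguments to be in the database. In each of the three cases, every other prefix is undecidable on state-bounded systems. The logic admits no faithful finite abstraction in general. The algorithms rest on a first-order axiomatization of limit behaviors, on Ramsey's theorem, and on network flows.

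## 1. Introduction

A data-centric dynamic system (DCDS) couples a relational database with a process that updates it. The actions of the process call external services whose answers come from an infinite domain, so even a small specification can have infinitely many states.

Bagheri Hariri, Calvanese, De Giacomo, Deutsch and Montali [2] introduced the model and proved two decidability theorems for fragments of the first-order μ-calculus $\mu\mathcal L$. One covers the fragment $\mu\mathcal L_A$ on run-bounded DCDSs with deterministic services. The other covers $\mu\mathcal L_P$ on state-bounded DCDSs with nondeterministic services. Calvanese, De Giacomo, Montali and Patrizi [6] later obtained decidability for all of $\mu\mathcal L$ on generic systems with bounded states. First-order LTL is undecidable on such systems and is not subsumed by $\mu\mathcal L$ [6]. It becomes decidable if a quantified value is followed only while it remains in the database [7].

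These results do not cover fairness towards data values. A state-bounded system can serve unboundedly many clients only by forgetting them. The natural assumption

$$\forall x\forall y.\ \mathbf{GF}\,\mathit{Req}(x,y)\rightarrow \mathbf{GF}\,\mathit{Grant}(x,y) \tag{1}$$

therefore imposes infinitely many constraints on one run, about values that are repeatedly forgotten and supplied again.

We extend $\mu\mathcal L$ with formulas $\mathbf E(\varphi\wedge\theta)$. Such a formula asks for a path satisfying a persistence-preserving LTL formula $\varphi$ and a fairness condition $\theta$ such as (1). It can be nested with fixpoints and with quantification across states.

We distinguish three kinds of atoms in $\theta$, and for each kind we determine exactly which quantifier prefixes are decidable on state-bounded DCDSs. Together the decidable cases form a logic $\mu\mathcal L_F$, which is strictly more expressive than $\mu\mathcal L$. Our main theorem says that $\mu\mathcal L_F$ verification is decidable for both classes of systems in [2], with no further assumption on the system.

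Sections 2 and 3 present the model, the logic and the main theorem. Sections 4, 5 and 6 treat the three kinds of atoms. Section 7 discusses complexity and abstraction, Section 8 covers related work, and Section 9 summarizes. The proofs are in the appendix.

## 2. Data-Centric Dynamic Systems

### 2.1 Data and Process Layers

We recall the model of [2]. The *data layer* consists of a countably infinite set $\Delta$ of values, a relational schema, finitely many first-order (FO) constraints, and a finite initial database $I_0$. We write $C_0$ for the active domain of $I_0$. It contains all constants of the specification.

The *process layer* has finitely many services, actions and rules. A rule $Q\mapsto\alpha$ allows action $\alpha$ to run with parameters that answer the FO query $Q$ in the current active domain. An action is a finite set of effects $q^+\wedge Q^-\rightsquigarrow E$. Here $q^+$ is a union of conjunctive queries, $Q^-$ is an FO filter, and $E$ is a set of facts that may contain service calls.

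### 2.2 Semantics and Boundedness

To execute an action, one instantiates each effect with all answers to its query and replaces each call by a value of $\Delta$. The resulting facts form the next database, provided that they satisfy the constraints. A *nondeterministic* service may answer anew at each step. A *deterministic* service must repeat its earlier answers.

A *state* is a reachable pair $\langle I,M\rangle$, where $I$ is the database and $M$ records the deterministic calls made so far and their answers. Its *support* $\mathrm{supp}(s)$ is the set of values occurring in $I$ or $M$. A *path* is an infinite sequence of states connected by transitions.

A DCDS is **bounded** if there is a $b$ with $|\mathrm{supp}(s)|\le b$ for all states $s$. Both classes of [2] are bounded:

- *State-bounded* systems with nondeterministic services have active domains of bounded size, and $M$ is empty.
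- *Run-bounded* systems with deterministic services have a uniform bound on the number of values in all the databases of a run. Every value in $M$ has occurred in one of those databases.

Let $C\supseteq C_0$ be finite. A *$C$-permutation* is a permutation of $\Delta$ fixing $C$ pointwise. Such permutations preserve states and transitions. A set or relation preserved by all of them is *$C$-invariant*.

A bounded DCDS has finitely many states up to $C$-permutations. Representatives, and hence $b$, can be computed by forward exploration, because only the equality types of service answers matter. So the bound need not be given as input.

## 3. Verification

### 3.1 Paths and Fairness

*State formulas* are given by

$$\Phi ::= Q\mid\neg\Phi\mid\Phi_1\wedge\Phi_2\mid\exists x.\Phi\mid\langle-\rangle\Phi\mid Z\mid\mu Z.\Phi\mid \mathbf E(\varphi\wedge\theta).$$

Here $Q$ is an FO query, $x$ ranges over $\Delta$, $\langle-\rangle$ means "in some successor", and $Z$ denotes a set of states. In $\mu Z.\Phi$, every occurrence of $Z$ is under an even number of negations. Without the last clause this is $\mu\mathcal L$.

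The formula $\mathbf E(\varphi\wedge\theta)$ holds in $s$ if some path from $s$ satisfies the path formula $\varphi$ and the fairness condition $\theta$, defined next. Thus $\neg\mathbf E(\neg\varphi\wedge\theta)$ says that all fair paths satisfy $\varphi$.

Let $\mathrm{live}(\vec y)$ say that the values $\vec y$ are in the current active domain. *Path formulas* follow the persistence discipline of [7]:

$$\varphi ::= \Phi\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\exists y.(\mathrm{live}(y)\wedge\varphi)\mid \mathrm{live}(\vec y)\wedge\mathbf X\varphi\mid(\mathrm{live}(\vec y)\wedge\varphi_1)\,\mathbf U\,\varphi_2 .$$

The tuple $\vec y$ lists those free variables of the operands that are bound by an enclosing quantifier of the same path formula. Free variables of the whole path formula need no guard. The semantics is that of LTL, with the usual abbreviations $\mathbf F$ and $\mathbf G$.

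A *fairness condition* $\theta$ is a prenex FO formula built from equalities and atoms $\mathbf{GF}\varphi$, with quantifiers ranging over $\Delta$. It can use $\mathbf{FG}\varphi$, which is $\neg\mathbf{GF}\neg\varphi$. The *arguments* of an atom are its free variables that are bound in $\theta$. There are three kinds of atoms, each a special case of the previous one:

- a *temporal atom* is any $\mathbf{GF}\varphi$;
- a *state atom* is $\mathbf{GF}\Phi$ with $\Phi$ a state formula;
- a *live atom* is $\mathbf{GF}(\mathrm{live}(\vec x)\wedge\Phi)$, where $\vec x$ are its arguments.

We omit $\mathrm{live}(\vec x)$ when $\Phi$ implies it.

**Example 3.1.** An office starts with an empty database. When no request is pending, it runs $\mathit{true}\rightsquigarrow \mathit{Req}(f(),g())$ with nondeterministic services $f,g$. Otherwise it runs either $\mathit{Req}(x,y)\rightsquigarrow \mathit{Grant}(x,y)$ or $\mathit{Req}(x,y)\rightsquigarrow \mathit{Deny}(x)$. No state holds more than two values.

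Condition (1) has live atoms. So does

$$\forall x\exists y.\ \mathbf{GF}\,\exists z.\mathit{Req}(x,z)\to\mathbf{GF}\,\mathit{Grant}(x,y),$$

which gives each regular client a resource that she obtains again and again. A temporal atom occurs in

$$\forall x.\ \mathbf{FG}\big(\mathit{Deny}(x)\to\mathbf X(\neg \mathit{Deny}(x)\ \mathbf U\ \exists y.\mathit{Grant}(x,y))\big).$$

It says that, for each client, from some point on every denial is followed by a grant before the next denial. ∎

### 3.2 Fair Mu-Calculus

The logic $\mu\mathcal L_F$ consists of the state formulas in which every fairness condition has one of the following forms:

- (a) prefix in $\exists^*\forall$, with temporal atoms;
- (b) prefix in $\exists^*\forall^*$, with state atoms;
- (c) prefix in $\exists^*\forall\exists^*$, with live atoms.

Throughout, the single $\forall$ in (a) and (c) may be absent. *Verification* asks whether a sentence holds in the initial state.

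**Theorem 3.1 (Main theorem).** *Verification of $\mu\mathcal L_F$ sentences is decidable on bounded DCDSs. In particular, it is decidable on state-bounded DCDSs with nondeterministic services and on run-bounded DCDSs with deterministic services.*

No further prefix can be added.

**Theorem 3.2.** *Fix one of the three kinds of atoms and a prefix that (a)–(c) do not allow for that kind. Verification of sentences $\mathbf E\theta$ with these atoms and this prefix is undecidable on state-bounded DCDSs with nondeterministic services.*

The extension of $\mu\mathcal L$ is proper.

**Theorem 3.3.** *Some $\mu\mathcal L_F$ sentence is not equivalent to any $\mu\mathcal L$ sentence, even on DCDSs that are both state-bounded and run-bounded.*

### 3.3 The Fair Path Problem

An instance of the *fair path problem* consists of a bounded DCDS, a state $s$, a finite set $C\supseteq C_0\cup\mathrm{supp}(s)$, a path formula $\varphi$ and a fairness condition $\theta$. Constants and free variables denote values in $C$. The state formulas inside $\varphi$ and $\theta$ are given as decidable $C$-invariant relations between states and tuples of values.

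A path is *transient* if every value outside $C$ is missing from the support infinitely often. A *candidate* is a transient path from $s$ that satisfies $\varphi$. The question is whether some candidate satisfies $\theta$.

**Lemma 3.1.** *On bounded DCDSs, a sentence can be verified by finitely many calls to the fair path problem. The conditions in these calls are those of the sentence, with their leading existential quantifiers removed.*

Theorem 3.1 follows from this lemma and Theorems 4.3, 5.2 and 6.2. In the statements about candidates below, an instance is fixed.

## 4. Live Atoms

A bounded system can display an arbitrary infinite structure, one fact at a time. Undecidable classes of FO therefore carry over.

**Theorem 4.1.** *On state-bounded DCDSs with nondeterministic services, verifying $\mathbf E\theta$ with live atoms is undecidable for each of the prefixes $\forall\exists\forall$ and $\forall\forall\exists$.*

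We show that FO satisfiability is the only obstacle. Call a relation $\Psi$ between states and tuples *supported* if $\Psi(t,\vec a)$ implies that all entries of $\vec a$ lie in $C\cup\mathrm{supp}(t)$. The bodies of live atoms are supported.

Fix decidable, $C$-invariant, supported relations $\Psi_1,\dots,\Psi_m$. Say that the *fact* $P_j(\vec a)$ holds in $t$ if $\Psi_j(t,\vec a)$. The *limit* $\lim(\rho)$ of a path $\rho$ is the structure on $\Delta$ whose facts are those that hold infinitely often on $\rho$. The elements of $C$ are its constants. In all structures below, distinct constants denote distinct elements.

A path is *isolating* if, for every fact of its limit and every finite $B\subseteq\Delta\setminus C$ containing no entry of that fact, the fact holds at infinitely many positions whose support misses $B$.

**Theorem 4.2.** *One can compute finitely many universal FO sentences $\mathrm{Ax}_q$ with the following property. A structure on $\Delta$, with the constants $C$ denoting themselves, is the limit of a candidate if and only if it satisfies some $\mathrm{Ax}_q$. In that case it is the limit of an isolating candidate.*

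The idea is that each recurring fact has a finite justification: a loop of the system in which only the entries of that fact keep their identity. All other values outside $C$ can be replaced by *fillers*. If each value serves as a filler at most once, fillers do not affect the limit.

For live atoms, the fair path problem thus asks whether some FO sentence $\theta\wedge\mathrm{Ax}_q$ has a countably infinite model. The models of $\mathrm{Ax}_q$ are closed under substructures and unions, which gives the next result.

**Theorem 4.3.** *The fair path problem is decidable for conditions with live atoms and prefix in $\forall\exists^*$.*

## 5. State Atoms

Fairness often refers to the enabledness of an operation on a value that need not be stored, as in $\mathbf{GF}(\mathit{Free}(y)\wedge\neg \mathit{Banned}(x))$. Such atoms are not live. They can also force a service to become eventually deterministic on each argument, and this changes the boundary.

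**Theorem 5.1.** *On state-bounded DCDSs with nondeterministic services, verifying $\mathbf E\theta$ with state atoms is undecidable for the prefix $\forall\exists$.*

**Theorem 5.2.** *The fair path problem is decidable for conditions with state atoms and prefix in $\forall^*$.*

For the second result we split each atom according to which of its arguments are present. Ramsey's theorem gives an infinite set of values on which the identity of the absent arguments is irrelevant. The same is true of all values on an isolating path, so Theorem 4.2 applies.

## 6. Temporal Atoms

A temporal atom can remember information about a value while that value is absent from the database. Two such values suffice for undecidability.

**Theorem 6.1.** *On state-bounded DCDSs with nondeterministic services, verifying $\mathbf E\theta$ with temporal atoms is undecidable for the prefix $\forall\forall$.*

**Theorem 6.2.** *The fair path problem is decidable for conditions $\forall x.\chi(x)$, where $\chi$ is a Boolean combination of equalities and temporal atoms.*

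Here infinitely many values compete for boundedly many places in each state. We show that a fair path exists precisely when suitable loops of the system can serve arbitrarily many values. This is a question about unbounded flows. We decide it by the combination of minimum cuts and distance automata that Colcombet, Fijalkow and Ohlmann [9] devised for their sequential flow problem.

**Corollary 6.3.** *Theorem 3.1 remains true if we also admit conditions with an arbitrary prefix in which every temporal atom has at most one argument.*

## 7. Discussion

**Complexity.** Fix the schema, the constraints, the process layer, and a sentence whose conditions have form (b) or (c). Verification then takes time $2^{b^{O(1)}}$. Indeed, the recursion in Lemma 3.1 has constant depth and uses sets of $O(b)$ values. There are $2^{b^{O(1)}}$ states and structures over such a set, and the grounded LTL formulas have size $b^{O(1)}$. So all automata and finite searches in Appendices A–C have size $2^{b^{O(1)}}$. For form (a) we claim only decidability.

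**Finite abstractions.** The sentence $\mathbf E\,\forall x.\neg\mathbf{GF}\,\mathrm{live}(x)$ holds in Example 3.1, since every request can bring new values. The sentence saying that all later databases are nonempty also holds there. No finite transition system satisfies both. Hence Theorem 3.1 cannot be obtained by evaluating the given sentence on a finite abstraction, as is done in [2, 6].

**Mixed semantics.** Theorem 3.1 covers systems with both kinds of services, provided that the supports, including the recorded calls, are bounded. The undecidability results use nondeterministic services. We do not claim that the restrictions on prefixes are necessary for run-bounded systems.

## 8. Related Work

**Branching time.** The closest results are those of [2, 6]. Klin and Łełyk [18] decide μ-calculi with atoms on orbit-finite models, and our treatment of the $\mu\mathcal L$ connectives follows [6, 18]. Klin and Łełyk also decide one particular path property that their calculi cannot express, namely that no basic predicate holds twice. Eberhart and Klin [11], and Bandukara and Tzevelekos [3], add freshness with respect to the history. None of these calculi has path quantifiers with first-order fairness conditions. The propositional version of our conditions with state atoms is due to Emerson and Lei [12].

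**Linear time.** Unrestricted quantification along a path is undecidable [6, 10]. The translation of persistence-preserving LTL to a finite domain is known from [7], and builds on the recycling of values in [2]. LTL with prenex data quantifiers was studied by Grumberg, Kupferman and Sheinvald [14]. Song and Wu [20] showed that one leading universal quantifier already makes satisfiability undecidable. Theorem 6.2 shows that such a quantifier is decidable in front of a fairness property.

Decidable logics on data words [4, 17] can express some recurrence properties of single values. They restrict the number of variables or the navigation between values, whereas (b) and (c) allow any arity. The nominal Muller automata of [8] test which orbits of states recur, and not which tuples of values recur.

**Unbounded databases.** Recency-bounded verification [1] decides a rich linear-time logic over growing databases. It restricts which values an action may modify, and in its basic model a deleted value never returns. Our systems are bounded, but values may return in any order.

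## 9. Conclusions

Table 1 summarizes the results. Its middle column extends the decidability theorems of [2] and their strengthening to $\mu\mathcal L$ in [6]. Every prefix outside that column contains, as a subsequence, one of the prefixes in the last column.

| Atoms | Decidable on all bounded DCDSs | Undecidable on state-bounded DCDSs |
|---|---|---|
| temporal | $\exists^*\forall$ | $\forall\forall$, $\forall\exists$ |
| state | $\exists^*\forall^*$ | $\forall\exists$ |
| live | $\exists^*\forall^*$, $\exists^*\forall\exists^*$ | $\forall\exists\forall$, $\forall\forall\exists$ |

*Table 1: Quantifier prefixes of fairness conditions.*

The exact complexity for temporal atoms remains open.

# Appendix

## A. Verification

### A.1 Reduction to Fair Paths

**Proof of Lemma 3.1.** After renaming bound variables apart, rewrite every $\mathbf E(\varphi\wedge\exists z.\theta)$ as $\exists z.\mathbf E(\varphi\wedge\theta)$. This preserves the kinds of the atoms.

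We evaluate state formulas by structural recursion. We maintain a finite $C\supseteq C_0$ that contains the constants and the values of the free individual variables, and such that the free fixpoint variables denote $C$-invariant sets. Every construct commutes with $C$-permutations. So the extension of the formula is $C$-invariant, and it suffices to test one state $s$ from each of finitely many orbits.

- Queries and Boolean connectives are immediate.
- For $\exists x$, try the values of $C\cup\mathrm{supp}(s)$ and one other value, adding the chosen value to $C$.
- For $\langle-\rangle$, try the finitely many successors of $s$ up to $(C\cup\mathrm{supp}(s))$-permutations.
- For $\mu Z$, iterate from the empty set. The iterates are $C$-invariant, so they reach the least fixpoint in finitely many steps.

For $\mathbf E(\varphi\wedge\theta)$, the inner state formulas define $C$-invariant relations, which are decidable by recursion. Add $\mathrm{supp}(s)$ to $C$ and choose a set $K$ of $b$ further values. On any path, at most $b$ values remain in the support from some point on. A $C$-permutation moves those outside $C$ into $K$, and it preserves $s$, $\varphi$ and $\theta$. So after adding $K$ to $C$ we may restrict attention to transient paths. ∎

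### A.2 Relabeling Paths

A *stay* of a path is a pair $(a,J)$, where $a\notin C$ and $J$ is a maximal nonempty interval of positions whose supports contain $a$. A path is transient exactly when all its stays are finite. Two distinct stays *clash* if their intervals intersect or are adjacent.

A *labeling* is a partial map from stays to $\Delta\setminus C$ that gives different values to clashing stays. For a total labeling $\lambda$ of $\rho$, the *relabeling* $\rho^\lambda$ replaces $a$ by $\lambda(a,J)$ throughout $J$, simultaneously for all stays.

**Lemma A.1.** *Let $\rho$ be a path from $s$ and $\lambda$ a total labeling. Then $\rho^\lambda$ is a path from $s$ whose stays have the same intervals, and $\rho$ is a relabeling of $\rho^\lambda$. The two paths satisfy the same path formulas, provided that constants and free variables denote values in $C$ and the state subformulas are $C$-invariant.*

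*Proof.* Stays with equal labels do not clash, so they do not merge. This gives the claims about the stays and the inverse relabeling.

Write $\rho=s_0s_1\cdots$ and $\rho^\lambda=s'_0s'_1\cdots$. We have $s'_0=s$ because $\mathrm{supp}(s)\subseteq C$. The stays meeting $\{i-1,i\}$ clash pairwise, so some $C$-permutation $\pi_i$ sends their values to their labels. It maps $s_{i-1}$ to $s'_{i-1}$ and $s_i$ to $s'_i$. Hence $\rho^\lambda$ is a path. Moreover, $\pi_i$ and $\pi_{i+1}$ agree on $\mathrm{supp}(s_i)$.

We show by induction that a subformula holds at position $i$ of $\rho$, under a valuation $v$ of the path-quantified variables, exactly when it holds at position $i$ of $\rho^\lambda$ under $\pi_i\circ v$. State formulas are handled by invariance. Boolean connectives and quantifiers are immediate.

If $v(\vec y)$ is live at positions $i,\dots,j-1$, then $\pi_i,\dots,\pi_j$ agree on it. This transfers the guarded $\mathbf X$ and $\mathbf U$ formulas from $\rho$ to $\rho^\lambda$. The converse is symmetric. ∎

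**Lemma A.2.** *Every labeling of a transient path extends to a total one in which the newly labeled stays, called fillers, have pairwise different values.*

*Proof.* Each stay is finite, so it clashes with finitely many others. Enumerate the unlabeled stays. Give each a value outside $C$ that differs from the values of the earlier fillers and from the labels of the stays it clashes with. ∎

**The automaton $\mathcal A$.** Let $D$ consist of $C$ and $2b$ further values. Every path from $s$ has a relabeling with values in $D$. To see this, label the stays in order of their first position. A stay starting at $i$ clashes with an earlier one only if that one contains $i-1$ or $i$, and there are fewer than $2b$ of those.

The states with support in $D$ form a finite, computable alphabet. Over it, a path formula becomes a propositional LTL formula once its quantifiers are expanded over $D$. Being a transient path from $s$ is also an LTL property. By [21] we can compute a Büchi automaton $\mathcal A$ that accepts exactly the candidates over $D$. By Lemma A.1, *the candidates are exactly the relabelings of words accepted by $\mathcal A$.*

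For a reachable state $q$ of a Büchi automaton, a *$q$-loop* is a nonempty word that can be read from $q$ back to $q$ while visiting an accepting state. Stays of finite words are defined as for paths. Such a stay is *inner* if it contains neither the first nor the last position.

If $u_0$ leads $\mathcal A$ to $q$ and $w_1,w_2,\dots$ are $q$-loops, then $u_0w_1w_2\cdots$ is accepted. The inner stays of each block $w_n$ are stays of this path, and inner stays of different blocks never clash.

### A.3 Optimality and Expressiveness

**Proof of Theorem 3.2.** A prefix outside $\exists^*\forall$ contains $\forall\forall$ or $\forall\exists$ as a subsequence. A prefix outside $\exists^*\forall^*$ contains $\forall\exists$. If it is also outside $\exists^*\forall\exists^*$, it has a second universal quantifier, so it contains $\forall\exists\forall$ or $\forall\forall\exists$. Apply Theorems 4.1, 5.1 and 6.1, adding vacuous quantifiers. ∎

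**Proof of Theorem 3.3.** Let $S_n$, for $n\ge2$, start with $n$ values in a unary relation $V$. Its only action takes distinct parameters $p,p'\in V$, copies $V$, and produces $R(p,p')$ and $R(p',p)$. There are no services, so $S_n$ is state-bounded and run-bounded. Consider

$$\mathbf E\,\forall x\forall y\forall z.\ \big(\mathbf{GF}\,V(x)\to\mathbf{GF}\,\exists w.R(x,w)\big)\wedge\big(\mathbf{GF}\,R(x,y)\wedge\mathbf{GF}\,R(x,z)\to y=z\big).$$

It asks for a path on which the recurring pairs form a perfect matching of $V$. So it holds exactly when $n$ is even.

Take a $\mu\mathcal L$ sentence with bound variables renamed apart and with $k$ individual variables, including those in queries. Let $n\ge k+2$, and choose the values of $V$ to avoid its constants.

Relate a state and valuation of $S_n$ to a state and valuation of $S_{n+1}$ if the structures induced on the constants, the values of the variables and the values in $R$ are isomorphic, respecting the constants and the valuations. Related pairs satisfy the same atomic formulas. Since $n\ge k+2$ and $\Delta\setminus V$ is infinite, every change of one variable and every transition on either side can be matched on the other side. So related pairs agree on all fixpoint-free formulas in these variables.

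On the two finite systems, fixpoints can be unfolded finitely often without introducing variables. Hence the sentence does not distinguish $S_n$ from $S_{n+1}$. ∎

## B. Live Atoms

**Proof of Theorem 4.1.** Satisfiability of relational FO sentences with equality is undecidable for the prefix $\forall\exists\forall$ [16] and for the prefix $\forall\forall\exists$ [13]. So is the existence of an infinite model. Otherwise we could decide satisfiability: for a sentence without infinite models, search in parallel for a finite model and for a refutation.

Given such a sentence, build a DCDS with an action $\mathit{true}\rightsquigarrow R(f_1(),\dots,f_r())$ for each relation $R$, and one action without effects. All actions are always enabled. Every state has at most one fact, and every set of facts over $\Delta$ is the set of recurring facts of some path. Replace each $R(\vec x)$ in the sentence by $\mathbf{GF}\,R(\vec x)$ to obtain $\theta$. Then $\mathbf E\theta$ holds exactly when the sentence has a countably infinite model, or equivalently an infinite one. ∎

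**Proof of Theorem 4.2.** Let $w$ be a $q$-loop of $\mathcal A$, and let $\lambda$ be a labeling of some of its inner stays with values in a finite set $A$. At each position of $w$, take the facts that hold there and whose entries outside $C$ all belong to labeled stays. Replace those entries by their labels. The set of all facts obtained is the *pattern* of $(w,\lambda)$. We call it a *$q$-pattern over $A$*.

The $q$-patterns over a given $A$ are computable. A finite automaton reads $w$ with the labels attached to its letters. It simulates $\mathcal A$ and accumulates the facts. It also checks that each stay is either unlabeled or has one label throughout, that the two end positions carry no labels, and that clashing stays have different labels.

For a structure $L$, let $\mathrm{Ax}_q$ say:

1. $L$ contains a $q$-pattern over $\emptyset$.
2. Every fact $P_j(\vec a)$ of $L$ belongs to a $q$-pattern that is contained in $L$ and is over the set of entries of $\vec a$ outside $C$.

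Patterns are preserved by $C$-permutations. So, for each equality type of $\vec a$ over $C$, the requirement in clause 2 is a computable finite disjunction of conjunctions of atoms over $\vec a$ and $C$. Thus $\mathrm{Ax}_q$ is a universal sentence.

*Limits satisfy an axiom.* Let $\rho=u^\lambda$ with $u$ accepted by $\mathcal A$, and let $L=\lim(\rho)$. Fix an accepting run on $u$ and an accepting state $q$ that it visits infinitely often.

Take a fact of $L$, and let $A$ be its set of entries outside $C$. There are finitely many facts over $C\cup A$. Choose a visit to $q$ after which each of them holds only if it belongs to $L$. Since stays are finite, there is a later position $i$ at which the given fact holds and such that all stays through $i$ start strictly after the position of that visit. Choose a further visit to $q$ so that these stays are inner in the factor $w$ of $u$ between the two visits.

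Restrict $\lambda$ to the stays through $i$ whose labels are in $A$. The resulting pattern contains the given fact. By $C$-invariance, each fact of the pattern holds at the corresponding position of $\rho$, and so it belongs to $L$. This proves clause 2. The same argument with the empty labeling proves clause 1.

*Models are limits.* Let $L\models\mathrm{Ax}_q$. Choose a labeled loop for clause 1, and one for each fact of $L$ by clause 2. The union of their patterns is $L$. List these countably many labeled loops as $w_1,w_2,\dots$ so that each occurs infinitely often. Let $u_0$ lead to $q$. Extend the labels on $u_0w_1w_2\cdots$ by Lemma A.2, and relabel. The result $\rho$ is a candidate.

Let $B\subseteq\Delta\setminus C$ be finite. Finitely many fillers have a value in $B$, and each is finite. So in all sufficiently late blocks, values of $B$ occur only through the chosen labels. The relations $\Psi_j$ are supported. Hence the facts over $C\cup B$ that hold somewhere in such a block are exactly the facts over $C\cup B$ in its pattern. It follows that $\lim(\rho)=L$.

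Finally, the block chosen for a fact uses only entries of that fact as labels. If $B$ contains none of these entries, all late copies of this block avoid $B$. So $\rho$ is isolating. ∎

**Proof of Theorem 4.3.** Read $\theta=\forall x\exists y_1\cdots y_l.\beta$ as a sentence about limits. For each $q$ we decide whether $\theta\wedge\mathrm{Ax}_q$ has a countably infinite model. We adapt the classical argument for the Ackermann class [5].

The sentence $\mathrm{Ax}_q$ is preserved under induced substructures containing $C$, because it is universal. By the form of clauses 1 and 2, it is also preserved under nonempty unions of structures.

A *type* is a structure on $C$ and one further element, up to renaming that element. Fix a structure $L_C$ on $C$ and a set $T$ of types that induce $L_C$ on $C$. A *root* $(L_0,a)$ is either $L_C$ with some $a\in C$, or a structure with type in $T$ together with its extra element $a$. A *witness* for this root is a model of $\mathrm{Ax}_q$ such that:

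- it has $L_0$ as an induced substructure and at most $l$ further elements;
- all its elements outside $C$ have types in $T$;
- it satisfies $\exists\vec y.\beta(a,\vec y)$.

We claim that an infinite model exists exactly when, for some $L_C$ and some nonempty $T$, every root has a witness. This is decidable. For each $L_C$, repeatedly discard the types that have no witness, and then check nonemptiness and the roots in $C$.

Given an infinite model, let $T$ be the set of types it realizes, and take suitable substructures as witnesses.

Conversely, start with the union of countably many copies of one type in $T$, sharing only $C$. Each copy is a substructure of a witness, so the union satisfies $\mathrm{Ax}_q$. Process the elements one at a time, in an order that eventually reaches all of them, including those added later. To process $a$, attach a copy of its witness along $C\cup\{a\}$, with all other elements new.

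Such a step adds no fact among old elements. So it preserves their types and their witnesses. The union of all stages is a countably infinite model of $\theta\wedge\mathrm{Ax}_q$. ∎

## C. State Atoms

In this and the next appendix, a *counter machine* has two counters, both initially zero, and an initial control state $q_0\neq\mathit{halt}$. Each non-halting state has one instruction. It either increments a counter, or tests a counter and branches, decrementing the counter if it is positive. Halting is undecidable for these machines.

**Proof of Theorem 5.1.** A finite program with registers over $\Delta$, assignments, equality tests and arbitrary inputs is a state-bounded DCDS. Use a unary relation for each register, nullary relations for the control state, and a nondeterministic service for input.

Let `ask(a)` return an arbitrary value $a'$ and display the fact $\mathit{Ans}(a,a')$ for one step. A failed `assume` blocks the program. Given a counter machine, consider the following program, in which $c$ is a constant.

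```
Start: m, u1, u2 := c;  q := q0
Ready: either goto Start or continue
       n := ask(m);  z := c
       while z ≠ m do { assume z ≠ n;  z := ask(z) }
       assume m ≠ n
       execute the instruction of q;  assume q ≠ halt
Done:  m := n;  goto Ready
```

Counter $j$ is zero when $u_j=c$. It is incremented by `uj := ask(uj)`. It is decremented by

```
w := c;  repeat { z := w;  w := ask(z) } until w = uj;  uj := z
```

Let $\mathit{Ready}(x)$ and $\mathit{Done}(x)$ say that control is at that label and $m=x$. Let $\theta$ be

$$\forall x\exists y.\ \mathbf{GF}\,\mathit{Start}\ \wedge\ \neg\mathbf{GF}\,\exists z.(\mathit{Ans}(x,z)\wedge z\ne y)\ \wedge\ \big(\mathbf{GF}\,\mathit{Ready}(x)\to\mathbf{GF}\,\mathit{Done}(x)\big).$$

An *attempt* is the part of a path between two consecutive visits to Start. An *iteration* goes from Ready through Done.

Suppose that the machine does not halt. Choose distinct values $v_0=c,v_1,\dots$, and always answer $v_{i+1}$ to $v_i$. Let the $k$-th attempt perform $k$ iterations. This path satisfies $\theta$.

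Conversely, take a path satisfying $\theta$. It has infinitely many attempts, all finite. Put $v_0=c$, and let $v_{i+1}$ be a witness $y$ for $x=v_i$. Call an attempt *$k$-correct* if it always answers $v_{i+1}$ to $v_i$, for all $i\le k$. For each $k$, all but finitely many attempts are $k$-correct.

We prove by induction on $k$ that $v_0,\dots,v_k$ are distinct, that the machine does not halt within $k$ steps, and that infinitely many attempts complete $k$ iterations. The case $k=0$ is clear.

Assume the claim for $k$, and consider a $k$-correct attempt. Let $m_j$ be the value of $m$ after $j$ iterations. As far as the attempt goes, $m_j=v_j$ for $j\le k+1$. Its first $k+1$ iterations simulate the machine faithfully, with $v_i$ representing the number $i$.

If $m_j\notin\{v_0,\dots,v_{k-1}\}$, then iteration $j+1$ compares $n$ with each of $v_0,\dots,v_k$, and so $m_{j+1}\notin\{v_0,\dots,v_k\}$. Starting from $m_k=v_k$, this shows that $m_j\notin\{v_0,\dots,v_k\}$ for all $j>k$. Hence $\mathit{Done}(v_k)$ can hold only at the end of iteration $k+1$.

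By the induction hypothesis, $\mathit{Ready}(v_k)$ holds infinitely often. By $\theta$, so does $\mathit{Done}(v_k)$. Therefore infinitely many $k$-correct attempts complete iteration $k+1$. This gives all three claims for $k+1$. So the machine never halts. ∎

**Proof of Theorem 5.2.** Consider an atom $\mathbf{GF}\,\Psi(x_1,\dots,x_r)$ of $\theta$. A *mode* $\kappa$ consists of a set $J\subseteq\{1,\dots,r\}$ and an equivalence relation on its complement. A tuple $\vec a$ *fits* $\kappa$ if its entries at indices outside $J$ lie outside $C$, differ from all entries of $\vec a_J$, and have the equality pattern given by $\kappa$.

Define $\Psi_\kappa(t,\vec a_J)$ to hold if both of the following are true:

- all entries of $\vec a_J$ lie in $C\cup\mathrm{supp}(t)$;
- $\Psi(t,\vec a)$ holds for some extension $\vec a$ that fits $\kappa$ and whose other entries are outside $\mathrm{supp}(t)$.

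By $C$-invariance, "some extension" is equivalent to "every such extension". The relations $\Psi_\kappa$ are decidable, $C$-invariant and supported. Take limits with respect to all of them, for all atoms of $\theta$, and write $P_\kappa$ for the predicate of $\Psi_\kappa$. Define the quantifier-free formula

$$\Psi^*(\vec x)=\bigvee_\kappa\big(\vec x\text{ fits }\kappa\ \wedge\ P_\kappa(\vec x_J)\big).$$

*Claim 1. If $\rho\models\mathbf{GF}\,\Psi(\vec a)$, then $\lim(\rho)\models\Psi^*(\vec a)$.*

Whenever $\Psi(t,\vec a)$ holds, $\vec a$ fits a mode $\kappa$ with $J=\{i: a_i\in C\cup\mathrm{supp}(t)\}$, and $\Psi_\kappa(t,\vec a_J)$ holds. Some mode occurs infinitely often.

*Claim 2. If $\rho$ is isolating, the converse holds.*

Take a mode that witnesses $\Psi^*(\vec a)$. Apply the definition of an isolating path to $P_\kappa(\vec a_J)$, with $B$ the set of the other entries of $\vec a$.

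*Claim 3. For every path $\rho$ there is an infinite $A\subseteq\Delta\setminus C$ such that the converse holds for all tuples over $C\cup A$.*

By Ramsey's theorem there are distinct $e_0,e_1,\dots\notin C$ that are *indiscernible* for all atoms of $\theta$. That is, for tuples over $C$ and the $e_i$, the truth of an atom on $\rho$ depends only on the entries in $C$, their places, and the order type of the indices of the other entries. Let $A=\{e_{(b+1)n}:n\ge0\}$.

Suppose that a tuple $\vec a$ over $C\cup A$ fits $\kappa$ and that $P_\kappa(\vec a_J)$ recurs. For $0\le h\le b$, obtain $\vec a^{\,h}$ by replacing each entry $e_i$ at an index outside $J$ by $e_{i+h}$. All these tuples fit $\kappa$ and have the order type of $\vec a$. Their sets of shifted entries are pairwise disjoint.

Every support misses one of these $b+1$ sets. So whenever $P_\kappa(\vec a_J)$ holds, some $\Psi(\vec a^{\,h})$ holds. One $h$ occurs infinitely often, and indiscernibility gives $\mathbf{GF}\,\Psi(\vec a)$. This proves Claim 3.

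Let $\theta^*$ be the universal sentence obtained from $\theta$ by replacing each atom by its $\Psi^*$. Then some candidate satisfies $\theta$ if and only if some $\theta^*\wedge\mathrm{Ax}_q$ has a countably infinite model:

- Given a candidate satisfying $\theta$, its limit satisfies some $\mathrm{Ax}_q$. The substructure on $C\cup A$ still satisfies $\mathrm{Ax}_q$, and it satisfies $\theta^*$ by Claims 1 and 3.
- Given a model, identify its universe with $\Delta$, respecting the constants. Theorem 4.2 gives an isolating candidate with this limit. It satisfies $\theta$ by Claims 1 and 2.

It remains to apply Ramsey's test [19]. Let $k$ bound the arities and the number of variables of a universal sentence. The sentence has an infinite model exactly when it has a model consisting of $C$ and $k$ further elements that are indiscernible for all its relations. One direction follows from Ramsey's theorem and passing to a substructure. For the other, define the facts on $C$ and an infinite sequence of elements according to their order types. There are finitely many structures to check. ∎

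## D. Temporal Atoms

**Proof of Theorem 6.1.** Fix a counter machine. Let $C_0$ consist of its control states and a constant $\mathit{nil}$.

*The DCDS.* At each step the system produces one arbitrary *record*. A record has a kind, which is Root, Step or Close. It has fields $\mathit{id},\mathit{par},q,t_1,t_2,q',t_1',t_2'$, each stored in a unary relation and filled by its own nondeterministic service. Root and Step records are *open*. Write $\mathit{Op}(x)$ and $\mathit{Cl}(x)$ for an open record and a Close record with $\mathit{id}=x$.

The query $\mathit{Ok}$ requires $q\ne\mathit{halt}$ in open records and $(q,t_1,t_2)=(q_0,\mathit{nil},\mathit{nil})$ in Root records. In a Step record it requires that $q'$ be a non-halting state. If the instruction of $q'$ concerns counter $j$, it further requires $t_{3-j}=t'_{3-j}$ and the following:

- For an increment, $q$ is the target state and $t_j=\mathit{par}$.
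- For a test with $t_j'=\mathit{nil}$, $q$ is the zero target and $t_j=\mathit{nil}$.
- For a test with $t_j'\ne\mathit{nil}$, $q$ is the nonzero target. We call such a record a *$j$-decrement*.

A Step record *claims* that the record with identifier $\mathit{par}$ has the values $q',t_1',t_2'$ in its fields $q,t_1,t_2$. A $j$-decrement also claims that the record with identifier $t_j'$ has the same $t_j$-field as the decrement itself. For $f\in\{q,t_1,t_2\}$, the query $\mathit{Agree}_f(x,y)$ says that every claim of the current record about field $f$ of identifier $x$ gives the value $y$.

Consider a chain of open records with distinct identifiers $x_0,x_1,\dots\notin C_0$. The first is a Root, and each later one is a Step whose $\mathit{par}$ is the preceding identifier. Define the *intended* fields of record $k$ as follows. The field $q$ is the state of the machine after $k$ steps. The field $t_j$ is $\mathit{nil}$ if counter $j$ is then zero. Otherwise it is $x_i$, where the step from configuration $i$ to $i+1$ is the last one so far that raised counter $j$ to its present value.

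A decrement at that point restores the counter value of configuration $i$. The counter was larger throughout the interval in between, so the new intended $t_j$ is that of record $i$. It follows that if records $0,\dots,k$ have their intended fields, then truthful claims and the rules for Step records give record $k+1$ exactly its intended fields.

*The property.* Put

$$\mathit{Look}(x,y)=\bigwedge_{f\in\{q,t_1,t_2\}}\mathbf{FG}\Big(\mathit{Op}(x)\wedge f=y\to\mathbf X\big(\mathit{Agree}_f(x,y)\ \mathbf U\ \mathit{Cl}(x)\big)\Big),$$

$$\mathit{Sub}(x,y)=\mathbf{FG}\Big(\mathit{Op}(x)\to\neg \mathit{Cl}(x)\ \mathbf U\ \big(\mathit{Step}\wedge \mathit{id}=y\wedge \mathit{par}=x\wedge(\neg \mathit{Cl}(x)\ \mathbf U\ \mathit{Cl}(y))\big)\Big).$$

The condition $\theta$ states, for all $x$ and $y$:

- $\mathbf{FG}\,\mathit{Ok}$ and $\mathit{Look}(x,y)$;
- if $x\notin C_0$, then $\mathbf{GF}(\mathit{Root}\wedge \mathit{id}=x)$;
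- if $x,y\notin C_0$ are distinct, then $\mathit{Sub}(x,y)\vee \mathit{Sub}(y,x)$.

Suppose that the machine does not halt. Enumerate $\Delta\setminus C_0$ as $v_1,v_2,\dots$, and define finite well-nested words

$$T_i=\mathrm{open}(v_i)\ T_1\cdots T_{i-1}\ \mathrm{close}(v_i).$$

Concatenate these words so that each occurs infinitely often at the top level. Top-level open records are Roots. Every other open record is a Step whose $\mathit{par}$ is the identifier of the directly enclosing record. Fill in the intended fields along each chain of nested records, with truthful claims. Identifiers on such a chain are distinct, so each claim concerns a unique enclosing record, and $\mathit{Look}$ holds. Also $\mathit{Sub}(v_i,v_l)$ holds for $l<i$. So the path satisfies $\theta$.

Conversely, suppose that a path satisfies $\theta$ and the machine halts after $d$ steps. Take $d+1$ values outside $C_0$. Every finite tournament has a Hamiltonian path, so we can order them as $x_0,\dots,x_d$ with $\mathit{Sub}(x_i,x_{i+1})$ for all $i<d$. Let $Y=C_0\cup\{x_0,\dots,x_d\}$.

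From some position on, $\mathit{Ok}$ always holds, as do the bodies of these $\mathit{Sub}$ formulas and of all $\mathit{Look}(x_i,y)$ with $y\in Y$. Take a later Root with identifier $x_0$, at position $r_0$. Applying $\mathit{Sub}$ repeatedly gives Step records at positions $r_1,\dots,r_d$, where the record at $r_{i+1}$ has identifier $x_{i+1}$ and parent $x_i$. Let $e_i$ be the first position after $r_i$ with $\mathit{Cl}(x_i)$. Then

$$r_0<r_1<\dots<r_d<e_d<\dots<e_0 .$$

Assume that the records at $r_0,\dots,r_k$ have their intended fields. These fields lie in $Y$, so $\mathit{Look}$ forces the claims made at $r_{k+1}$ about them to be truthful. Hence that record also has its intended fields. By induction, the record at $r_d$ has $q=\mathit{halt}$, which contradicts $\mathit{Ok}$. ∎

**Proof of Theorem 6.2.** Conjoin $\chi(c)$ to $\varphi$ for every $c\in C$, and build $\mathcal A$ for the result. It remains to ensure $\chi(a)$ for all $a\notin C$.

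Fix a value $e\notin D$. Expanding quantifiers over $D\cup\{e\}$ turns $\chi(e)$ into a Boolean combination of propositional formulas $\mathbf{GF}\psi$. Let $\mathcal B$ be a Büchi automaton for it, over the alphabet of states with support in $D\cup\{e\}$. Acceptance by $\mathcal B$ is unaffected by adding or removing a finite prefix.

A *thread* of a word $u$ over $D$ is a possibly empty set $X$ of pairwise non-clashing stays. Let $u[X]$ be the word obtained by relabeling the stays of $X$ with $e$. For a total labeling $\lambda$ of a path $u$, let $X_a$ be the thread of stays labeled $a$. Then

$$u^\lambda\models\chi(a)\quad\Longleftrightarrow\quad\mathcal B\text{ accepts }u[X_a]. \tag{2}$$

To see this, exchange $a$ and $e$ in $u^\lambda$. The result is a relabeling of $u[X_a]$ with respect to the constants $C\cup\{e\}$, so Lemma A.1 applies.

*Step 1: a finitary criterion.* We show that some candidate satisfies $\theta$ exactly when there are reachable states $q$ of $\mathcal A$ and $p$ of $\mathcal B$ with the following property.

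> (∗) For every $n$ there are a $q$-loop $w$ and pairwise disjoint threads $X_1,\dots,X_n$ of inner stays of $w$ such that each $w[X_i]$ is a $p$-loop.

Suppose that $u^\lambda$ satisfies $\theta$, with $u$ accepted by $\mathcal A$. Given $n$, choose $2b+n|\mathcal B|$ values outside $C$, where $|\mathcal B|$ is the number of states. Fix an accepting run of $\mathcal A$ on $u$. By (2), fix also an accepting run of $\mathcal B$ on $u[X_a]$ for each chosen $a$.

The joint tuple of states of these runs takes some value infinitely often. Choose two such times between which every run visits an accepting state, and let $w$ be the factor of $u$ between them. At most $2b$ of the threads meet the first or last position of $w$. The others restrict to disjoint threads of inner stays, and $n$ of them begin $w$ in the same state of $\mathcal B$.

This gives a pair $(q,p)$ for $n$, and that pair also works for all smaller numbers. There are finitely many pairs, so one of them satisfies (∗).

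Conversely, assume (∗), with loops $w_n$ and threads $X_{n,1},\dots,X_{n,n}$. Enumerate $\Delta\setminus C$ as $a_1,a_2,\dots$, and let $u_0$ lead $\mathcal A$ to $q$. In $u=u_0w_1w_2\cdots$, label the stays of $X_{n,i}$ with $a_i$. Complete the labeling by Lemma A.2, and relabel to obtain a candidate.

The thread of $a_i$ consists of the $X_{n,i}$ with $n\ge i$ and at most one filler. So $u[X_{a_i}]$ ends with an infinite concatenation of $p$-loops. Since $p$ is reachable and finite prefixes are irrelevant, $\mathcal B$ accepts this word. By (2), the candidate satisfies $\theta$.

*Step 2: flows.* Fix $q$ and $p$. Let $\mathcal N$ be a nondeterministic finite automaton accepting the $p$-loops. For a $q$-loop $w$ with letters $t_1,\dots,t_\ell$, a *slot* is a pair $(i,d)$ with $1<i<\ell$ and $d\in\mathrm{supp}(t_i)\setminus C$. An *annotation* $\alpha$ assigns a state of $\mathcal N$ to every slot.

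Build a network with levels $1,\dots,\ell+1$. Level $i$ contains two kinds of nodes:

- an *idle* node for each state of $\mathcal N$, which carries that state and, if $i\le\ell$, the letter $t_i$;
- each slot $(i,d)$, which carries the state $\alpha(i,d)$ and the letter $t_i$ with $d$ replaced by $e$.

There is an edge from a node on level $i$ to a node on level $i+1$ under two conditions. First, $\mathcal N$ has a transition between their states on the letter of the first node. Second, one of the following holds:

- both nodes are idle;
- the first is idle, and the second is $(i+1,d)$ with $d\notin\mathrm{supp}(t_i)$;
- they are $(i,d)$ and $(i+1,d)$;
- the first is $(i,d)$ with $d\notin\mathrm{supp}(t_{i+1})$, and the second is idle.

A *route* leads from an initial state on level 1 to a final state on level $\ell+1$. The slots on a route form a thread $X$ of inner stays, and its states form an accepting run of $\mathcal N$ on $w[X]$. Conversely, $n$ disjoint threads with accepting runs give an annotation and $n$ routes without common slots, since each slot is used by at most one thread.

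Give slots capacity one and everything else infinite capacity. By the integral max-flow min-cut theorem, the maximum number of routes without common slots equals $\mathrm{cut}(w,\alpha)$, the least number of slots that meet all routes. If some route has no slot, it may be repeated, and both numbers are infinite. So (∗) holds exactly when

$$\sup\{\mathrm{cut}(w,\alpha): (w,\alpha)\text{ is an annotated }q\text{-loop}\}=\infty .$$

*Step 3: deciding unboundedness.* A *distance automaton* is a nondeterministic finite automaton with nonnegative integer costs on its transitions. The value of an accepted word is the least total cost of an accepting run. By Hashiguchi's theorem [15], it is decidable whether the values of the accepted words are bounded.

Annotated $q$-loops form a regular language over a finite alphabet. As in [9], a distance automaton computes $\mathrm{cut}$ on this language. It checks that its input is an annotated $q$-loop. At each level it guesses which slots to delete and pays their number. It stores the last letter read and the set of nodes on the current level that remain reachable. It accepts if no final state on level $\ell+1$ is reachable.

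The supremum is infinite exactly when some annotated $q$-loop is rejected or the values of the accepted words are unbounded. The first alternative is a test of inclusion between regular languages. The second is decidable by [15]. ∎

**Proof of Corollary 6.3.** Regard each atom as a unary or nullary predicate. A monadic FO formula with equality is effectively equivalent to a Boolean combination of quantifier-free formulas and statements "at least $n$ elements satisfy $\tau$", where $\tau(x)$ is quantifier-free [5].

Such a statement is existential. Its negation, for $n\ge1$, is equivalent to

$$\exists z_1\cdots z_{n-1}\,\forall x.\ \tau(x)\to\textstyle\bigvee_i x=z_i .$$

A conjunction of $\exists^*\forall$ formulas is again equivalent to an $\exists^*\forall$ formula. So the condition is equivalent to a disjunction of conditions of form (a). Since $\mathbf E$ distributes over disjunction, Lemma 3.1 and Theorem 6.2 apply. ∎
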